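# Exact shortcuts to equilibrium for an inertial particle in analytic, asymptotically harmonic traps on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a Brownian particle with inertia is a density in position and momentum, while a mechanical potential depends on position alone. Minimum-dissipation problems for Langevin–Kramers dynamics presuppose that such a potential can nevertheless carry one thermal equilibrium exactly into another. We prove this in one dimension, for end potentials that are a parabola plus an analytic term whose force has an exponentially integrable Fourier transform. No smallness or convexity is assumed, so double wells with barriers of any height are covered. The steering force is continuous in time, analytic in position, and affine up to a bounded term. Every duration above a threshold is allowed. At fixed potentials, temperature and drag coefficient, this threshold tends to zero with the mass. For these data and durations, dissipation plus a quadratic control cost has a minimizer among measurable position-dependent forces.

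---

Underdamped oscillators now serve as one-bit memories [1], and levitated particles can be driven between equilibria faster than they relax [2]. The theory of such operations is well developed when inertia is negligible. One prescribes the evolution of the density and reads off the force [3], and optimal transport selects the least dissipative evolution [4]. With inertia this inversion is unavailable, because the force cannot distinguish particles that have the same position and different momenta.

Muratore-Ginanneschi and Schwieger [5] posed the inertial problem: minimize dissipation over all potentials that connect two given Maxwell–Boltzmann states. They treated Gaussian data and supported controllability in general by counting boundary conditions in truncated cumulant hierarchies. Later work assumes that admissible potentials exist [6], or replaces the final constraint by a penalty to avoid the question [7].

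Known exact protocols use momentum-dependent forces [8] or keep the momentum distribution Gaussian at each position [9]. The second ansatz only translates and dilates the position density, as scale-invariant driving does [10]. For erasure there are variational approximations [11]. Control theory provides approximate controllability without a bath [12] and faster asymptotic relaxation with one [13]. To our knowledge, no result gives an exact transition between prescribed equilibria of unrelated shapes.

In this letter we construct such transitions on the line, for analytic traps that are harmonic at infinity. A harmonic trap rotates phase space, so each plane wave depends on position alone at certain instants. This is the principle of phase-space tomography [14]. At those instants a potential can cancel the wave. The difficulty is that the potential also creates new waves, some of which must be cancelled in advance, against the diffusion. We control them with a Gaussian weight that commutes with every position-dependent force.

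Weights that blow up at the final time are familiar from parabolic control [15]. We also borrow time-dependent analytic norms from the theory of Landau damping [16] and a compactness argument from transport theory [17].

## Model

Let $m$ be the mass, $\beta$ the inverse temperature and $\tau$ the Stokes time. We measure time in units of $\tau$, energy in units of $1/\beta$ and length in units of $\ell=\tau/\sqrt{\beta m}$. The dynamics on $\mathbb R^2$ is
$$dq=p\,dt,\qquad dp=-\big(p+\partial_qU(q,t)\big)dt+\sqrt2\,dW. \tag{1}$$

Our Fourier convention is $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$. For $\sigma>0$, let $\mathcal V_\sigma$ be the Banach space of real functions $V$ on $\mathbb R$, modulo constants, for which $\widehat{V'}$ is a function and
$$\|V\|_{\mathcal V_\sigma}=\int(1+|k|)\,e^{\sigma|k|}\,|\widehat{V'}(k)|\,dk<\infty .$$
A *shape* is an element of some $\mathcal V_\sigma$. Its derivative is analytic, globally Lipschitz, and vanishes at infinity. Every finite sum of Gaussian bumps, of arbitrary heights and widths, is a shape.

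The end potentials and their equilibria are, for $\mathrm j=\iota,\mathrm f$,
$$U_{\mathrm j}(q)=\frac{(q-q_{\mathrm j})^2}{2\lambda_{\mathrm j}^2}+V_{\mathrm j}\Big(\frac{q-q_{\mathrm j}}{\lambda_{\mathrm j}}\Big),\qquad \rho_{\mathrm j}\propto e^{-p^2/2-U_{\mathrm j}(q)} .$$

**Theorem.** *For any two shapes $V_\iota,V_{\mathrm f}$ there is a constant $C$ with the following property. For all centres $q_\iota,q_{\mathrm f}$, all widths $\lambda_\iota,\lambda_{\mathrm f}>0$ and all*
$$t_{\mathrm f}\ge C+\log\max\{1,\ \lambda_\iota,\ \lambda_\iota/\lambda_{\mathrm f}\}, \tag{2}$$
*there is a potential $U(q,t)$ such that the solution of (1) with initial law $\rho_\iota$ has law exactly $\rho_{\mathrm f}$ at time $t_{\mathrm f}$.*

*The potential equals $U_\iota$ near $t=0$ and $U_{\mathrm f}$ near $t=t_{\mathrm f}$. It is the sum of a quadratic polynomial in $q$, with coefficients smooth in $t$, and a continuous path in some $\mathcal V_\sigma$.*

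## Bounds

Some restriction on the duration is necessary. For each noise path, the flow of (1) has Jacobian $e^{-t}$. Hence $\sup\rho_t\le e^t\sup\rho_0$, and any such transition satisfies
$$t_{\mathrm f}\ge\log(\lambda_\iota/\lambda_{\mathrm f})-C',$$
where $C'$ depends only on the shapes. Thus (2) has the correct dependence on the compression ratio when that ratio is large.

## Moving frame

A breathing harmonic trap makes the friction effectively adjustable. Let $\bar q(t)$, $\lambda(t)>0$ and $\Theta(t)>0$ be smooth, with
$$\frac d{dt}\log(\lambda\sqrt\Theta)=\frac1\Theta-1. \tag{3}$$
This relation also underlies the protocols of [9]. Define
$$y=\frac{q-\bar q}\lambda,\qquad \pi=\frac{p-\dot{\bar q}-\dot\lambda y}{\sqrt\Theta},\qquad ds=\frac{\sqrt\Theta}\lambda\,dt,\qquad b=\frac\lambda{\Theta^{3/2}},$$
and apply the potential
$$U=\Theta\Big(\frac{y^2}2+v(y,s)\Big)-(\ddot{\bar q}+\dot{\bar q})\,q-\frac{\lambda(\ddot\lambda+\dot\lambda)}2\,y^2 . \tag{4}$$
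Substitution into (1) gives
$$dy=\pi\,ds,\qquad d\pi=-(y+\partial_yv+b\pi)\,ds+\sqrt{2b}\,d\widetilde W . \tag{5}$$
If $v$ is static, $e^{-(y^2+\pi^2)/2-v}$ is stationary for (5), whatever $b(s)$ is.

By a *protocol* we mean a pair $(b,v)$ on a compact interval such that:

- $b$ is smooth, positive, and equal to $1$ near the ends;
- $v$ is absolutely continuous with values in some $\mathcal V_\sigma$.

Protocols can be concatenated.

**Proposition.** *For any two shapes, some protocol starts at the first, ends at the second, and carries the corresponding equilibria of (5) exactly one into the other.*

*Proof of the Theorem from the Proposition.* Precede the protocol by a segment on which $v=V_\iota$ and $b$ passes smoothly from the constant $\lambda_\iota$ to $1$. Make it so short that it contributes at most $1$ to $\int(b+\sqrt b)\,ds$.

To realize this friction profile, solve
$$\frac{dr}{ds}=\frac{\sqrt b-br}2,\qquad r(0)=\lambda_\iota^{-1/2}.$$
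The solution is positive. Set $\Theta=1/(r\sqrt b)$, $\lambda=b\Theta^{3/2}$ and $dt=b\Theta\,ds$. Then $\lambda\sqrt\Theta=r^{-2}$ and (3) holds. Near the start, $\Theta=1$ and $\lambda=\lambda_\iota$.

The protocol ends at the laboratory time $t_1=2\log(1+N_1\sqrt{\lambda_\iota})$, where
$$N_1=\tfrac12\int\sqrt{b(s)}\,e^{\frac12\int_0^sb}\,ds.$$
Both $N_1$ and $N_0=\int b\,ds$ are bounded in terms of the shapes alone.

After $t_1$, keep $v=V_{\mathrm f}$. Continue $\Theta$ smoothly so that it equals $1$ near $t_{\mathrm f}$, and define $\lambda$ by (3). Then
$$\log\lambda(t_{\mathrm f})=\log\lambda_\iota+N_0-t_{\mathrm f}+\int_{t_1}^{t_{\mathrm f}}\frac{dt}\Theta .$$
The last integral can be given any positive value. We can therefore arrange $\lambda(t_{\mathrm f})=\lambda_{\mathrm f}$ whenever $t_{\mathrm f}>\max\{t_1,N_0+\log(\lambda_\iota/\lambda_{\mathrm f})\}$. This follows from (2) for a suitable $C$.

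Finally, let $\bar q$ go from $q_\iota$ to $q_{\mathrm f}$ and be constant near the ends. Up to an additive function of time, (4) is the required potential. ∎

## Plane waves

Until the Proposition is proved, we write $(q,p,t)$ for the frame variables $(y,\pi,s)$, and $x=(q,p)$. A prime denotes $\partial_q$. Put $\rho=e^{-|x|^2/2-v}h$ and $a=\partial_tv$. The Fokker–Planck equation of (5) becomes
$$\partial_th=\mathcal Mh+v'\partial_ph+ah,\qquad \mathcal M=q\partial_p-p\partial_q+b\,(\partial_p^2-p\partial_p). \tag{6}$$

We record a state as a pair $(v,h)$. Constant factors in $h$ are immaterial, since the equation for $\rho$ is linear and conserves mass. The goal is to pass from $(V_\iota,1)$ to $(V_{\mathrm f},1)$.

Every solution constructed below has $h>0$, $\nabla\log h$ bounded and $\partial_p^2\log h\in L^1_tL^\infty_x$. The corresponding $\rho$ is a weak solution with Gaussian tails. Since the drift is globally Lipschitz, it is the law of the diffusion after normalization [18].

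We use two spaces of functions on $\mathbb R^2$ whose Fourier transforms are functions:
$$\|f\|_X=\int(1+|\xi|)\,|\hat f|\,d\xi,\qquad \|f\|_{\dot X}=\int|\xi|\,|\hat f|\,d\xi .$$
The space $X$ is a Banach algebra. Elements of $\dot X$ are the functions $\int(e^{i\xi\cdot x}-1)\hat f\,d\xi$, taken modulo constants.

Write $\xi=(k,\eta)$. Under $\partial_tw=\mathcal Mw$, the wave $e^{i\xi_s\cdot x}$ at time $s$ evolves into $D(s,t)e^{i\xi_t\cdot x}$, where
$$\dot k=\eta,\qquad \dot\eta=-k-b\eta,\qquad D(s,t)=\exp\Big(-\int_s^tb\eta^2\Big). \tag{7}$$
Along these characteristics $|\xi_t|$ is nonincreasing, and
$$\mathcal L\eta:=\frac d{dt}(\dot\eta+b\eta)+\eta=0 .$$

Suppose that $\eta_{t_*}=0$. Then
$$w=(\mathbf 1_{t\ge s}-\mathbf 1_{t\ge t_*})\,D(s,t)\,e^{i\xi_t\cdot x},\qquad a=-\delta(t-t_*)\,D(s,t_*)\,e^{ik_{t_*}q} \tag{8}$$
solve $\partial_tw=\mathcal Mw+a+\delta(t-s)e^{i\xi_s\cdot x}$. The control $a$ does not depend on $p$, and $w$ vanishes outside the interval between $s$ and $t_*$. The case $t_*<s$ is allowed, although then $D\ge1$.

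The delta functions disappear on superposition. For fixed $s$, consider the map that sends $(t_*,k)$ to the value at time $s$ of the characteristic passing through $(k,0)$ at time $t_*$. It is smooth, and its Jacobian is a nonzero multiple of $k$. Images and preimages of null sets are therefore null.

Consequently, integrating (8) against a density in $\xi_s$ produces an $\hat a$ that is a function of $(t,k)$. Conversely, a source $a(q,t)$ of this kind produces a solution whose Fourier transform is a function of $\xi$ at each time.

## Weighted estimate

The next lemma is the core of the argument. The arbitrarily small factor in (10) is what allows anharmonic forces of any size.

**Lemma 1.** *Let $\epsilon,\sigma>0$. There are*

- *a time $T>0$ and a smooth friction $b\ge1$ on $[-1,\infty)$, equal to $1$ near $-1$ and for large $t$;*
- *a continuous function $c\ge0$ on $[-1,T)$, vanishing on $[-1,0]$;*
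- *a function $\nu(t)=\nu_0(1+t)^2$, with $\nu_0>0$ and $\nu(T)\le\sigma$,*

*with the following property. Define*
$$\mathsf m_t(\xi)=e^{-t}\,(1+|\xi|)\,\exp\big(c(t)\eta^2+|\nu k+\dot\nu\eta|\big),\qquad \|f\|_t=\int\mathsf m_t\,|\hat f|\,d\xi,$$
*using the weight $\mathsf m_t(k,0)$ for functions of $q$ alone. There is a linear, reality-preserving map $(w_0,S)\mapsto(w,a)$ such that $a=a(q,t)$ vanishes for $t<0$ and*
$$\partial_tw=\mathcal Mw+a+S,\qquad w(-1)=w_0,\qquad w(T)=0. \tag{9}$$
*With $N=\|w_0\|_{-1}+\int_{-1}^T\|S\|_t\,dt$, it satisfies*
$$\sup_{t<T}\|w\|_t+\int_{-1}^T\|a\|_t\,dt\le CN,\qquad \int_{-1}^T\|\partial_pw\|_t\,dt\le\epsilon N. \tag{10}$$

*Proof.* We choose a large $B\ge9$, then a large $L$, then a small $\nu_0$. Constants $C_B$ depend on $B$ but not on $L$.

*Step 1: the weight.* Take $1\le b\le B$, with $b=B$ on $[0,L]$ and $\int_{-1}^0dt/b\le2/B$. After $L$, let $b$ descend to $1$ with a profile $b(L+\cdot)$ independent of $L$.

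Set $j(t)=t$ on $[0,L]$, and continue $j$ as the $C^1$ solution of $\mathcal Lj=\sqrt L$. As $L\to\infty$, $j(L+\cdot)/L$ converges locally uniformly to the homogeneous solution with initial value $1$ and slope $0$. That solution changes sign, because the equation is oscillatory once $b=1$. For large $L$, therefore, $j$ has a first positive zero $T$, with $T-L\le C_B$ and $j\le C_BL$ on $[0,T]$.

On $(0,T)$ define
$$G=\mathcal Lj,\qquad J(t)=\int_0^tbj^2,\qquad c=J/j^2 .$$
On $(0,L)$ we have $G=B+t$ and $c=Bt/3$. It follows that
$$\frac J{j^3}=\frac B3,\quad G\ge B\quad\text{on }(0,L);\qquad \frac J{j^3}\ge\frac1{C_B},\quad G\ge\sqrt L\quad\text{on }(L-2,T). \tag{11}$$

*Step 2: the cancellation time.* Consider a characteristic issued from $(s,\xi_s)$. Discarding a null set, assume that $\eta$ is nonzero at $0$, $s$ and $T$. Put
$$z=\eta/j,\qquad \omega=j\dot\eta-\dot j\eta=j^2\dot z .$$
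Differentiation gives
$$\dot\omega+b\omega=-G\eta . \tag{12}$$

On any interval where $\eta\ne0$, the function $e^{\int b}\,\omega\operatorname{sgn}\eta$ is thus strictly decreasing. Hence $|z|$ has at most one critical point there, and that point is a maximum. Moreover, $|z|\to\infty$ at both $0$ and $T$.

Starting from $s\in(0,T)$, move forward or backward in time, whichever makes $|z|$ decrease. At a maximum, move forward. By the preceding paragraph, $|z|$ decreases monotonically until it reaches a zero $t_*\in(0,T)$. For $s\le0$, let $t_*$ be the first positive zero of $\eta$. Then $|z|$ decreases on $(0,t_*)$.

Backward excursions are short. Suppose $t_*<s$. On $(t_*,\min\{s,L\})$ the function $|\eta|=t|z|$ increases. The positive function $\dot\eta/\eta$ has derivative at most $-1-(\dot\eta/\eta)^2$ there, so this interval has length at most $\pi/2$. Thus
$$t_*\ge\min\{s,L\}-2. \tag{13}$$

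*Step 3: the gain.* Let $t$ lie between $s$ and $t_*$, and let $I$ be the interval with endpoints $s,t$. Write $\Delta=|I|$ and $\Lambda=\int_I|\eta|$.

Since $\frac d{dt}(c\eta^2)-b\eta^2=J\frac d{dt}z^2$ at positive times, our choice of direction gives
$$D(s,t)\,e^{c(t)\eta_t^2-c(s)\eta_s^2}=e^{-Q},\qquad Q=\int_{I\cap[-1,0]}b\eta^2+\int_{I\cap(0,T)}\frac{2J}{j^3}\,|\eta\omega| .$$

Let $I'$ be a subinterval of $I\cap(0,T)$, and let $t'$ be its endpoint nearest to $s$. Integrate (12) from $t'$. The boundary term and the integral term have the same sign, so
$$|\omega(r)|\ge e^{-\int_{I'}b}\,\inf_{I'}G\ \Big|\int_{t'}^r|\eta|\Big|\qquad(r\in I').$$
Multiplying by $2J|\eta|/j^3$ and integrating yields
$$Q(I')\ge e^{-\int_{I'}b}\ \inf_{I'}\frac J{j^3}\ \inf_{I'}G\ \ \Lambda(I')^2 . \tag{14}$$

We now bound $Q$ for intervals in each of three regions.

- In $[-1,0]$, Cauchy–Schwarz gives $Q\ge B\Lambda^2/2$.
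- In $[0,L]$, divide the interval into at most $1+B\Delta$ pieces of length at most $1/B$. By (11), (14) and Cauchy–Schwarz,
$$Q\ge\frac{B^2\Lambda^2}{3e(1+B\Delta)}\ge\frac{B\Lambda^2}{9(1+\Delta)} .$$
- In $[L-2,T)$, (11) and (14) give
$$Q\ge\sqrt L\,\Lambda^2/C_B. \tag{15}$$

Take $L$ large enough that $\sqrt L/C_B\ge B$. Splitting $I$ at $0$ and $L$ then gives $Q\ge B\Lambda^2/[9(3+\Delta)]$ in general. Hence $3+\Delta+Q\ge\frac23\sqrt B\,\Lambda$, and
$$e^{-\Delta+\Lambda-Q}\le e^{3-\sqrt B\Lambda/3}. \tag{16}$$

*Step 4: the estimates.* By (7),
$$\frac d{dt}(\nu k+\dot\nu\eta)=(\ddot\nu-b\dot\nu+\nu)\,\eta .$$
Once $B$ and $L$ are fixed, choose $\nu_0$ so that $\nu\le\sigma$ and $|\ddot\nu-b\dot\nu+\nu|\le1$ on $[-1,T]$. The weighted amplification then satisfies
$$R(t):=D(s,t)\,\frac{\mathsf m_t(\xi_t)}{\mathsf m_s(\xi_s)}\le\frac{1+|\xi_t|}{1+|\xi_s|}\ e^{-(t-s)+\Lambda-Q}.$$

There are three cases.

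- If $t_*>s$, then $|\xi_t|\le|\xi_s|$, and (16) bounds $R$.
- If $t_*<s\le L$, then $\Delta\le2$ by (13), and $|\eta|\le|\eta_s|$ on $I$. Thus $|\xi_t|\le4|\xi_s|$, and $R\le4e^{7-\sqrt B\Lambda/3}$.
- If $t_*<s$ and $s>L$, then $I\subset[L-2,T)$. By (15), $R\le C_B\exp(\Lambda-\sqrt L\Lambda^2/C_B)$.

In every case $R$ is bounded uniformly in $(s,\xi_s)$. Now use $\Lambda$ as the integration variable between $s$ and $t_*$. In the first two cases $\int|\eta|R\,dt\le12e^7/\sqrt B$. In the third, this integral tends to zero uniformly as $L\to\infty$. Choose $B$, and then $L$, so that it is always at most $\epsilon$.

Define $(w,a)$ by integrating (8) against $\hat S(s,\xi_s)\,d\xi_s\,ds$, and against $\hat w_0\,d\xi_s$ at $s=-1$. The two bounds on $R$ give absolute convergence and (10). Equation (9) holds because every $t_*$ lies in $(0,T)$. The construction commutes with $\xi\mapsto-\xi$, so it preserves reality. ∎

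## Exact cancellation

Multiplication by a function of $q$ leaves $\eta$ unchanged. The rapidly growing factor $e^{c\eta^2}$ therefore costs nothing in the nonlinear terms of (6).

**Lemma 2.** *Let $V\in\mathcal V_\sigma$. There are $\sigma'\in(0,\sigma]$ and a smooth map $\mathcal K$ from a neighbourhood of $(V,0)$ in $\mathcal V_\sigma\times X$ into $\mathcal V_{\sigma'}$, with $\mathcal K(V_1,0)=0$, such that a protocol leads from*
$$\big(V_1+\mathcal K(V_1,w_0),\ 1+w_0\big)\quad\text{to}\quad(V_1,1).$$

*Proof.* Apply Lemma 1 with $\epsilon\|V\|_{\mathcal V_\sigma}\le1/2$. Given $(w_0,S)$, take the resulting $(w,a)$ and set
$$u(t)=-\int_t^Ta\,ds,\qquad v=V_1+u,\qquad h=1+w .$$
Then (6) holds provided that
$$S=V_1'\,\partial_pw+u'\,\partial_pw+aw. \tag{17}$$
We solve (17) for $S$ in the Banach space with norm $\int\|S\|_t\,dt$.

The weight obeys $\mathsf m_t(k+k_1,\eta)\le(1+|k_1|)e^{\nu|k_1|}\mathsf m_t(k,\eta)$. Hence
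$$\|V_1'\partial_pw\|_t\le\|V_1\|_{\mathcal V_\sigma}\|\partial_pw\|_t,\qquad \|aw\|_t\le e^T\|a\|_t\|w\|_t .$$

For the middle term, write $[f]_t=\int e^{\nu(t)|k|}|\hat f|\,dk$. The inequality $1+|\xi+(k_1,0)|\le(1+|\xi|)+|k_1|$ gives
$$\|u'\partial_pw\|_t\le[u']_t\,\|\partial_pw\|_t+[u'']_t\,\|w\|_t .$$
Since $\nu$ increases, $\sup_t[u']_t\le e^T\int\|a\|_s\,ds$.

The growth of $\nu$ also supplies the extra derivative in $u''$. For $s\ge0$ and $-1\le t\le s$ we have $\nu(s)-\nu(t)\ge\nu_0(s-t)$, so
$$\int_{-1}^s|k|\,e^{\nu(t)|k|}\,dt\le\nu_0^{-1}e^{\nu(s)|k|}.$$
As $a$ vanishes at negative times, $\int[u'']_t\,dt\le\nu_0^{-1}e^T\int\|a\|_s\,ds$.

By (10), the right side of (17) is therefore a continuous quadratic map of $(V_1,w_0,S)$. Its derivative in $S$ at $(V,0,0)$ has norm at most $1/2$. The implicit function theorem gives a smooth solution $S(V_1,w_0)$, which vanishes when $w_0=0$. For small $w_0$ we have $|w|\le1/2$.

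Set $\mathcal K=u(-1)$ and $\sigma'=\nu_0/2$. Then $a\in L^1_t\mathcal V_{\sigma'}$. At time $T$ the state is $(V_1,1)$, and it remains so while $b$ returns to $1$. ∎

## Relaxation

Lemma 2 dictates the potential from which it starts. We must reach that potential with an error that is small in $X$. Waiting makes the gradient of the error small, but it leaves long waves of finite amplitude. We treat the two effects separately.

In this section $b=1$ and $E_t=e^{t\mathcal M}$. By (7), $|\xi_t|\le Ce^{-t/2}|\xi_0|$. Also
$$\int_0^t\eta^2\ge C^{-1}\min\{t,1\}\,\eta_t^2 .$$
To see this, rescale the last interval of length $\min\{t,1\}$ to unit length. The rescaled solution spaces are two-dimensional and form a compact family. It follows that $|\eta_t|D(0,t)\le C(1+t^{-1/2})$. Thus $E_t$ is a contraction on $X$, and
$$\|E_t\phi\|_{\dot X}\le Ce^{-t/2}\|\phi\|_{\dot X},\qquad \|\partial_pE_t\phi\|_X\le C(1+t^{-1/2})e^{-t/2}\|\phi\|_{\dot X}. \tag{18}$$

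For $\phi=\log h$, equation (6) reads
$$\phi(t)=E_t\phi(0)+\int_0^tE_{t-s}\,a\,ds+\int_0^tE_{t-s}\big(v'\partial_p\phi+(\partial_p\phi)^2\big)\,ds. \tag{19}$$
On a fixed finite interval, use the norm $\sup_t\|\phi\|_{\dot X}+\int\|\partial_p\phi\|_X\,dt$. The bounds behind (18) hold wave by wave. They therefore control the second term of (19) by $\int\|a\|_{\mathcal V_\sigma}dt$. For the third term we have
$$\|v'\partial_p\phi\|_X\le\|v\|_{\mathcal V_\sigma}\|\partial_p\phi\|_X,\qquad \|\partial_p\phi\,\partial_p\psi\|_X\le\|\phi\|_{\dot X}\|\partial_p\psi\|_X+\|\psi\|_{\dot X}\|\partial_p\phi\|_X .$$

The linearization at $\phi=0$, $v=V$ is a Volterra equation with kernel $O((t-s)^{-1/2})$, so it is invertible. By the implicit function theorem, (19) has a solution that depends smoothly on $(\phi(0),v(0),a)$ near $(0,V,0)$ in $\dot X\times\mathcal V_\sigma\times L^1_t\mathcal V_\sigma$. The last term of (19) depends smoothly on these data with values in the smaller space $X$.

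**Lemma 3.** *Let $V\in\mathcal V_\sigma$. There is a smooth map $\Xi$ from a neighbourhood of $(V,0)$ in $\mathcal V_\sigma\times\dot X$ into $X$, with $\Xi(V_*,0)=0$, such that a protocol leads from $(V_*,e^\psi)$ to $(V_*,1+\Xi(V_*,\psi))$.*

*Proof.* Split $\psi=\psi^\flat+\psi^\sharp$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. Then $\psi^\sharp\in X$.

Let $\theta=2\pi/\sqrt3$ be the half period, so that $\xi_\theta=-e^{-\theta/2}\xi_0$. Almost every characteristic has exactly one zero of $\eta$ in $(0,\theta)$. Cancel each wave of $\psi^\flat$ at that zero using (8). This defines $a$ on $[0,\theta]$, with frequencies $|k|\le1$ and $\int\|a\|_{\mathcal V_\sigma}dt\le C\|\psi\|_{\dot X}$.

The operator $E_\theta$ preserves functions of $q$ and has norm at most $e^{-\theta/2}$ on $\mathcal V_\sigma$. Put
$$f=-(I-E_\theta)^{-1}\int_0^\theta a\,dt .$$
Continue with $a=f/\theta$ on $(\theta,2\theta)$ and $a=-E_\theta f/\theta$ on $(2\theta,3\theta)$. Then $\int_0^{3\theta}a\,dt=0$, so $v$ returns to $V_*$. The two added pieces cancel each other in the second term of (19) at $t=3\theta$.

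Modulo a constant, $\phi(3\theta)$ is therefore $E_{3\theta}\psi^\sharp$ plus the last term of (19). This is an element $\chi$ of $X$, smooth in $(V_*,\psi)$ and zero for $\psi=0$. Set $\Xi=e^\chi-1$. ∎

**Lemma 4.** *Let $V\in\mathcal V_\sigma$ and $\epsilon>0$. There is a smooth map $\Psi$ from a neighbourhood of $(V,V)$ in $\mathcal V_\sigma^2$ into $\dot X$, with*
$$\Psi(V,V)=0,\qquad \|\partial_2\Psi(V,V)\|\le\epsilon,$$
*such that a protocol leads from $(V_0,1)$ to $(V_*,e^{\Psi(V_0,V_*)})$.*

*Proof.* Move $v$ linearly from $V_0$ to $V_*$ in unit time, and then hold it for a time $t$. Let $\Psi$ be the final value of $\phi$. Then $\partial_2\Psi(V,V)$ is $P_t$ composed with a fixed bounded operator, where $P_t$ is the semigroup on $\dot X$ of
$$\partial_t\phi=\mathcal M\phi+V'\partial_p\phi. \tag{20}$$
It suffices to show that some $P_t$ has spectral radius less than $1$. We work in the complexification.

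Put $\mathcal B_s=V'\partial_pE_s$. By (18), the Dyson series
$$P_t=\sum_{n\ge0}\ \int_{s_0+\dots+s_n=t}E_{s_0}\mathcal B_{s_1}\cdots\mathcal B_{s_n}$$
converges in norm. The terms $n=0,1$ have norm $O((1+t)e^{-t/2})$.

We claim that $\mathcal B_s\mathcal B_r=(V'\partial_pE_sV')(\partial_pE_r)$ is compact when $r,s>0$ and $s\notin\theta\mathbb Z$. The factor $D(0,r)$ decays as a Gaussian in $\xi$. Up to an arbitrarily small error in operator norm, we may therefore restrict the output of $\partial_pE_r$ to a ball of frequencies. We may likewise take $\widehat{V'}$ continuous and compactly supported.

Let $M_s$ be the flow matrix of (7) and $\mathbf e=(1,0)$. The operator $V'\partial_pE_sV'$ sends the wave of frequency $\xi$ to a superposition of the frequencies
$$M_s\xi+k_1M_s\mathbf e+k_2\mathbf e,$$
with a continuous, compactly supported density in $(k_1,k_2)$. The vectors $M_s\mathbf e$ and $\mathbf e$ are linearly independent. The image thus belongs to $X$ and depends continuously on $\xi$. These images form a compact set, and its closed absolutely convex hull is compact. This proves the claim.

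A strong integral of compact operators with integrable norms is compact [19]. All terms with $n\ge2$ are therefore compact. For large $t$, $P_t$ is a compact operator plus one of norm less than $1$. By the Fredholm alternative, any spectral value $\zeta$ with $|\zeta|\ge1$ is an eigenvalue.

An eigenfunction $\phi$ grows at most linearly, so it lies in $L^2(e^{-|x|^2/2-V}dx)$. In that space, (20) preserves the mean and satisfies
$$\frac d{ds}\|\phi(s)\|_{L^2}^2=-2\|\partial_p\phi(s)\|_{L^2}^2 .$$
Choose the representative of mean zero, so that $\phi(t)=\zeta\phi(0)$. Since $|\zeta|\ge1$, the identity forces $\partial_p\phi=0$ on $[0,t]$. Then (20) reduces to $\partial_s\phi=-p\,\partial_q\phi$, which forces $\partial_q\phi=0$. Thus $\phi=0$ in $\dot X$, a contradiction. ∎

## Controllability

*Proof of the Proposition.* Fix $V\in\mathcal V_\sigma$, and take $\mathcal K$ and $\sigma'$ from Lemma 2. Take $\Xi$, and then $\Psi$, from Lemmas 3 and 4 applied in $\mathcal V_{\sigma'}$. For $V_0,V_1$ near $V$ in $\mathcal V_\sigma$, consider the equation
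$$V_*=V_1+\mathcal K\Big(V_1,\ \Xi\big(V_*,\Psi(V_0,V_*)\big)\Big) \tag{21}$$
for $V_*\in\mathcal V_{\sigma'}$. It holds at $V_0=V_1=V_*=V$.

Because $\Xi(\cdot,0)=0$, the derivative of the right side in $V_*$ at that point is
$$\partial_2\mathcal K(V,0)\ \partial_2\Xi(V,0)\ \partial_2\Psi(V,V).$$
The first two factors were fixed before the $\epsilon$ of Lemma 4. We can therefore make the norm of the product less than $1$. The implicit function theorem then solves (21) for all $V_0,V_1$ in a neighbourhood of $V$.

Concatenating the three protocols gives
$$(V_0,1)\ \longrightarrow\ (V_*,e^\Psi)\ \longrightarrow\ (V_*,1+\Xi)\ \longrightarrow\ (V_1,1).$$
Equation (21) is exactly the condition for Lemma 2 to supply the last arrow.

Every point of $\mathcal V_\sigma$ thus has a neighbourhood in which every ordered pair is joined by an exact protocol. Two given shapes belong to a common $\mathcal V_\sigma$, and the segment between them is compact. Finitely many such protocols join its endpoints. ∎

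This completes the proof of the Theorem.

## Optimal control

With $F=-\partial_qU$, the regularized cost of [5], taken relative to the uncontrolled dynamics, is
$$\mathcal A_g=\int_0^{t_{\mathrm f}}\!\!\int\big(p^2+gF(q,t)^2\big)\,\rho_t(dq\,dp)\,dt,\qquad g>0.$$
Call $(\rho,F)$ *admissible* if:

- $F(q,t)$ is Borel and $\mathcal A_g<\infty$;
- $\rho_t$ is a weakly continuous probability solution of the Fokker–Planck equation of (1) with force $F$;
- $\rho_0=\rho_\iota$ and $\rho_{t_{\mathrm f}}=\rho_{\mathrm f}$.

**Corollary.** *Under the hypotheses of the Theorem, admissible pairs exist, and $\mathcal A_g$ attains its minimum among them for every $g>0$.*

*Proof.* The force in the Theorem grows at most linearly and the solution has bounded second moments, so its cost is finite.

Let $(\rho^n,F^n)$ be a minimizing sequence, with position marginals $\mu^n$. The measures $F^n\rho^n\,dt$ have bounded total variation. If $K_t$ is the Gaussian propagator for $F=0$, then
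$$\rho^n_t=K_t\rho_\iota-\int_0^tK_{t-s}\,\partial_p(F^n\rho^n_s)\,ds .$$
The operator $K_t\partial_p$ has norm $O(t^{-1/2})$ from measures to $L^1$. Split the integral with a smooth cutoff at $t-s\approx\epsilon$. One part is $O(\sqrt\epsilon)$ in $L^1(dt\,dq\,dp)$, and the other is locally bounded in $C^1$.

The bound on the cost controls $\iint p^2\rho^n\,dt$, and hence $\sup_t\int|q|\rho^n_t$. The sequence is therefore tight. Along a subsequence, $\rho^n\to\rho$ and $\mu^n\to\mu$ in $L^1$.

We may also assume that $F^n\sqrt{\mu^n}\rightharpoonup H$ in $L^2(dq\,dt)$. Put $F=H/\sqrt\mu$, setting all quotients to zero where the denominator vanishes. For a bounded test function $\varphi$, the functions $(\mu^n)^{-1/2}\int\varphi\rho^n\,dp$ converge in measure and are dominated by $\|\varphi\|_\infty\sqrt{\mu^n}$. They therefore converge in $L^2$.

It follows that $F^n\rho^n\to F\rho$ weakly. The equation and both boundary conditions pass to the limit. Finally, $\int F^2\mu\le\|H\|_2^2$, so weak lower semicontinuity and Fatou's lemma show that $(\rho,F)$ is a minimizer. ∎

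For the same data and durations, the penalized minima of [7] stay bounded as the penalty tends to infinity, because an exact protocol pays no penalty.

## Overdamped limit

Let $L_{\mathrm j}=\ell\lambda_{\mathrm j}$ be the physical widths. In physical units, (2) reads
$$t_{\mathrm f}\ge\tau\Big(C+\log\max\Big\{1,\frac{L_\iota}\ell,\frac{L_\iota}{L_{\mathrm f}}\Big\}\Big).$$
Fix the potentials, the temperature and the drag coefficient $m/\tau$. The right side is then $O(m\log(1/m))$ as $m\to0$. Any prescribed duration therefore admits an exact transition once the mass is small enough.

The expansion in [5] uses the Stokes number $\varepsilon=\tau/t_{\mathrm f}=\ell^2/L_\iota^2$. For fixed shapes and a fixed ratio of widths, (2) becomes $\varepsilon^{-1}\ge C+\frac12\log\varepsilon^{-1}$ when $\varepsilon$ is small, and this holds for all sufficiently small $\varepsilon$. For our class of data, the problem being expanded is thus feasible at positive mass, with its full phase-space boundary conditions.

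## Conclusion

On the line, and given enough time, a position-dependent force connects exactly the equilibria of any two traps of the form parabola plus shape. This includes erasure from a double well of that form into a harmonic well, and the reverse operation. For these data the regularized minimum-dissipation problem has a solution.

The proof does not make $C$ explicit. It does not show that the force is smooth in time, or that the minimizer is regular, and it does not cover potentials with quartic growth. It uses one dimension essentially, because a scalar $\eta$ must pass through zero when it changes sign. Separable potentials in higher dimensions can be handled coordinate by coordinate. Other potentials need a different cancellation mechanism.

## References

[1] S. Dago, J. Pereda, N. Barros, S. Ciliberto and L. Bellon, Phys. Rev. Lett. **126**, 170601 (2021).

[2] D. Raynal et al., *Shortcuts to equilibrium with a levitated particle in the underdamped regime*, arXiv:2303.09542.

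[3] D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados and E. Trizac, *Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics*, arXiv:2204.11102.

[4] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[5] P. Muratore-Ginanneschi and K. Schwieger, *How nanomechanical systems can minimize dissipation*, arXiv:1408.5298.

[6] J. Sanders, M. Baldovin and P. Muratore-Ginanneschi, *Optimal control of underdamped systems: an analytic approach*, arXiv:2403.00679.

[7] J. Sanders, D. Lucente, M. Baldovin and P. Muratore-Ginanneschi, *Underdamped stochastic optimal transport with Landauer boundary conditions: machine learning and analytical solution*, arXiv:2610.41599.

[8] G. Li, H. T. Quan and Z. C. Tu, *Shortcuts to isothermality and nonequilibrium work relations*, arXiv:1608.07757.

[9] M. Chupeau, S. Ciliberto, D. Guéry-Odelin and E. Trizac, *Engineered swift equilibration for Brownian objects: from underdamped to overdamped dynamics*, arXiv:1802.10512.

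[10] S. Deffner, C. Jarzynski and A. del Campo, *Classical and quantum shortcuts to adiabaticity for scale-invariant driving*, arXiv:1401.1184.

[11] G. Li and H. Dong, *A shortcut to finite-time memory erasure*, arXiv:2307.00964.

[12] B. Kazandjian, E. Pozzoli and M. Sigalotti, *Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations*, arXiv:2509.24960.

[13] T. Breiten and K. Kunisch, *Improving the convergence rates for the kinetic Fokker–Planck equation by optimal control*, arXiv:2205.01369.

[14] K. Vogel and H. Risken, Phys. Rev. A **40**, 2847 (1989).

[15] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations* (Seoul National University, 1996).

[16] C. Mouhot and C. Villani, *On Landau damping*, Acta Math. **207**, 29 (2011).

[17] I. Vidav, *Spectra of perturbed semigroups with applications to transport theory*, J. Math. Anal. Appl. **30**, 264 (1970).

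[18] D. Trevisan, *Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients*, Electron. J. Probab. **21**, no. 22 (2016).

[19] J. Voigt, *On the convex compactness property for the strong operator topology*, Note Mat. **12**, 259 (1992).
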